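# A short proof of convergence and superlinear rates for second-order dynamical systems with unbounded damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karapetyants and László recently proved convergence, with rates, for the bounded trajectories of $\ddot x+\alpha(t)\dot x+\beta(t)\nabla g(x)=0$. They assume ten conditions on the coefficients and the Kurdyka–Łojasiewicz (KL) property of a regularization of $g$. We give a short proof in which the mechanical energy is the only Lyapunov function. Over one unit of the time $\int\alpha$, the loss of energy controls the distance travelled, the gradient and the kinetic energy. The telescoping argument used for gradient descent then gives convergence and the rates. The proof needs four of the ten conditions, and the KL property of $g$ itself at a single limit point. When $\beta=\kappa\alpha^2$, the superlinear rates hold for every $\kappa>0$.

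**Keywords.** Inertial gradient system; unbounded damping; Kurdyka–Łojasiewicz inequality; convergence rates.

## 1 Introduction

We consider the system

$$
\ddot x(t)+\alpha(t)\dot x(t)+\beta(t)\nabla g(x(t))=0,\qquad x(t_0)=x_0,\quad \dot x(t_0)=v_0, \tag{DS}
$$

associated with the possibly nonconvex problem $\inf_{\mathbb R^n}g$. Throughout, $t_0\ge0$, the functions $\alpha,\beta:[t_0,+\infty)\to(0,+\infty)$ are nondecreasing and of class $C^1$, and $g:\mathbb R^n\to\mathbb R$ has an $L_g$-Lipschitz gradient. We write

$$
S(t)=\int_{t_0}^t\alpha(\tau)\,d\tau,\qquad H(x,z)=g(x)+\tfrac12\|x-z\|^2 .
$$

The main result of Karapetyants and László [9, Theorems 13 and 16] has two parts. Bounded trajectories converge to critical points when $H$ is a KL function, and a Łojasiewicz exponent of $H$ gives a rate of convergence. We prove both parts under weaker hypotheses (Theorems 5 and 6) and then recover their original formulation (Theorem 7). Apart from calculus, the only result used without proof is the Cauchy–Lipschitz theorem.

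### 1.1 Related results

The mechanical energy $E=g(x)+\|\dot x\|^2/(2\beta)$ is nonincreasing along (DS). However, its derivative vanishes whenever $\dot x=0$, even if $\nabla g(x)$ is large. This blocks the usual Łojasiewicz argument, and there are two standard ways of modifying $E$ to remove the obstruction.

Haraux and Jendoubi [8] add a term $\varepsilon\langle\nabla g(x),\dot x\rangle$. One then differentiates $\nabla g$ along the trajectory, chooses $\varepsilon$ to absorb the cross terms, and proves a gradient inequality for the modified energy. Bégout, Bolte and Jendoubi [5] develop this method for $C^2$ potentials in the KL setting, with constant damping. Wang and Yu [15, Theorem 3.2] give a short version for analytic potentials that allows the damping to vary between two positive constants. They assume that the velocity tends to zero and that the trajectory approaches a compact critical set.

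Boţ, Csetnek and László [6] and László [10] instead evaluate $H$ along curves built from $x$ and $\dot x$. The proof in [9], the only one we know at the present level of generality, follows this route. It uses a bound on the third derivative of $x$, three applications of a Barbalat-type lemma, a description of the limit set, the uniformized KL property and a discriminant estimate.

We leave $E$ unchanged. The velocity can vanish at one instant while the gradient is large, but it cannot stay small for a whole unit of the time $S$. Lemma 3 expresses this through one integration by parts, and it replaces all the steps just listed. There is no small parameter to choose in the energy, and $\nabla g$ is never differentiated.

The ingredients have precedents.

- Estimating a damped motion by its energy loss over unit intervals is Nakao's method [12]. Time windows are combined with Łojasiewicz inequalities in [7] for mean curvature flow and in [13] for stochastic momentum methods.
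- The telescoping and trapping argument, and the recurrence giving the rates, come from the theory of descent methods [1, 2, 3].
- Our separation of potential and kinetic energy is the device behind the KL rules for separable sums [11, 14].
- Time rescaling is standard for inertial systems; see [4] and [9, Section 1.1].

Our contribution is to combine these ideas so that the unmodified energy suffices for (DS).

### 1.2 A model result

The following statement contains [9, Theorem 1] and places no upper bound on $\kappa$.

**Theorem 1.** *Let $g$ be $\mu$-strongly convex with minimizer $x^*$. Suppose that $\beta=\kappa\alpha^2$ with $\kappa>0$ and that $\dot\alpha/\alpha^2$ is bounded. For each solution of (DS) there are $a,c>0$ such that, for all large $t$,*

$$
\|x(t)-x^*\|\le ae^{-cS(t)},\qquad g(x(t))-\min g\le \frac{L_ga^2}{2}e^{-2cS(t)} .
$$

*This applies to each damping below, where $\alpha_0>0$. After a change of $c$, one may replace $S(t)$ by the function in the last column.*

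| Damping | $\alpha(t)$ | Parameters | Exponent |
|---|---|---|---|
| Polynomial | $\alpha_0t^p$ | $p>0,\ t_0>0$ | $t^{p+1}$ |
| Exponential | $\alpha_0e^{\lambda t}$ | $\lambda>0$ | $e^{\lambda t}$ |
| Logarithmic | $\alpha_0\log(e+t)$ | | $t\log t$ |
| Mixed | $\alpha_0(1+t)^p\log^r(e+t)$ | $p,r\ge0$ | $t^{p+1}\log^rt$ |
| Mixed | $\alpha_0(1+t)^p\log^r(e+t)\,e^{\lambda t}$ | $p,r\ge0,\ \lambda>0$ | $e^{\lambda t}t^p\log^rt$ |

### 1.3 The outline of the paper

Section 2 states the hypothesis on the coefficients and changes the time variable. Section 3 contains the key estimate. Convergence is proved in Section 4 and the rates in Section 5. Section 6 deduces the statements of [9] and Theorem 1. The KL definitions are recalled in the appendix.

## 2 Existence, uniqueness and a change of time

As a first-order system for $(x,\dot x)$, (DS) has a continuous right-hand side that is globally Lipschitz in the state, uniformly on bounded time intervals. By the Cauchy–Lipschitz theorem it has a unique global $C^2$ solution $x$. The equation shows that $\ddot x$ is locally Lipschitz, so $x$ is also the strong global solution considered in [9].

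Define

$$
m=\frac{\alpha^2}{\beta}>0,\qquad u=\frac{\alpha\dot\beta}{\beta^2}\ge0,\qquad w=\frac{\dot\alpha}{\beta}\ge0 .
$$

Our only further hypothesis on the coefficients is that, for some $M>0$,

$$
m+\frac u2\ge\frac1M\qquad\text{and}\qquad m+u+w\le M\qquad\text{on }[t_0,+\infty). \tag{A}
$$

Since these functions are continuous and $m>0$, it suffices to check (A) for large $t$.

Both main theorems of [9] assume, among other conditions, that a positive differentiable function $\gamma$ and positive constants $C_1,\dots,C_5$ satisfy the following for large $t$:

$$
\frac1\gamma\le C_1\alpha+\Big(\frac{C_1}2+1\Big)\frac{\dot\beta}{\beta}, \tag{L4}
$$

$$
\frac{2\dot\alpha\alpha\beta-2\alpha^2\dot\beta}{\beta^2}+\frac{\alpha^4}{\beta^2\gamma}\le C_2\Big(\frac{\dot\beta}{2\beta}+\alpha\Big), \tag{L5}
$$

$$
\frac{(\dot\alpha\beta+\alpha\dot\beta+L_g\beta^2)^2}{\gamma\beta^4}\le C_3\Big(\frac{\dot\beta}{2\beta}+\alpha\Big), \tag{L6}
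$$

$$
C_5\gamma\le\frac\alpha\beta\le C_4\gamma. \tag{L7}
$$

**Lemma 2.** *Conditions (L4)–(L7) imply (A).*

*Proof.* Multiply (L4), (L5) and (L6) by $\alpha/\beta$, and use $\alpha/(\beta\gamma)\ge C_5$. Dropping nonnegative terms on the left gives

$$
C_5\le C_1m+\Big(\frac{C_1}2+1\Big)u,\qquad
C_5m^2\le 2mu+C_2\Big(m+\frac u2\Big),\qquad
C_5(u+w)^2\le C_3\Big(m+\frac u2\Big).
$$

The first inequality bounds $m+u/2$ away from zero. Put $q=m+u+w$. The third gives $u+w=O(q^{1/2})$, and then the second gives $m^2=O(q^{3/2}+q)$. Hence $q^2\le2m^2+2(u+w)^2=O(q^{3/2}+q)$, so $q$ is bounded. ∎

We assume (A) from here to the end of Section 5. Since $\alpha\ge\alpha(t_0)>0$, the map $S$ is a $C^2$ diffeomorphism onto $[0,+\infty)$. Put $s=S(t)$ and $y(s)=x(t)$. We regard $m,u,w$ as functions of $s$ as well, and write a prime for $d/ds$.

We have $\dot x=\alpha y'$, $\frac\alpha\beta\dot x=my'$ and $\frac{d}{dt}\frac\alpha\beta=w-u$. By (DS),

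$$
\frac d{dt}\Big(\frac\alpha\beta\dot x\Big)=(w-u-m)\dot x-\alpha\nabla g(x).
$$

Dividing by $\alpha$ and setting $b=m+u-w$, we obtain

$$
(my')'+by'+\nabla g(y)=0,\qquad 0<m\le M,\quad |b|\le M. \tag{1}
$$

## 3 Lyapunov analysis

The mechanical energy is

$$
E=g(x)+\frac{1}{2\beta}\|\dot x\|^2=g(y)+\frac m2\|y'\|^2 .
$$

By (DS), $\frac{dE}{dt}=-\big(\frac\alpha\beta+\frac{\dot\beta}{2\beta^2}\big)\|\dot x\|^2$. As a function of $s$, the energy therefore satisfies

$$
E'=-\Big(m+\frac u2\Big)\|y'\|^2\le-\frac1M\|y'\|^2 . \tag{2}
$$

For integers $k\ge0$ put $y_k=y(k)$, $E_k=E(k)$ and

$$
\delta_k=\sqrt{E_k-E_{k+1}},\qquad \ell_k=\int_k^{k+1}\|y'\|\,ds,\qquad G_k=\max_{k\le s\le k+1}\|\nabla g(y(s))\| .
$$

**Lemma 3.** *There is $D>0$, depending only on $M$ and $L_g$, such that for every $k\ge0$,*

$$
\text{(a)}\ \ \ell_k\le D\delta_k,\qquad
\text{(b)}\ \ G_k\le D\delta_k,\qquad
\text{(c)}\ \ 0\le E_k-g(y_k)\le D\delta_k^2 .
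$$

*Proof.* All integrals are over $[k,k+1]$.

(a) By (2), $\int\|y'\|^2\le M\delta_k^2$. The Cauchy–Schwarz inequality gives $\ell_k\le\sqrt M\,\delta_k$.

(b) The weight $\chi(s)=6(s-k)(k+1-s)$ vanishes at both endpoints and satisfies $\int\chi=1$, $0\le\chi\le2$ and $|\chi'|\le6$. Multiplying (1) by $\chi$ and integrating by parts gives

$$
\Big\|\int\chi\,\nabla g(y)\Big\|=\Big\|\int(\chi'm-\chi b)\,y'\Big\|\le8M\ell_k .
$$

Any two values of $\nabla g(y)$ on $[k,k+1]$ differ by at most $L_g\ell_k$, so each is within $L_g\ell_k$ of this weighted mean. Thus $G_k\le(8M+L_g)\ell_k$, and (a) applies.

(c) The lower bound is clear. For $s\in[k,k+1]$,

$$
E_k-\delta_k^2=E_{k+1}\le E(s)\le g(y_k)+G_k\ell_k+\frac M2\|y'(s)\|^2 .
$$

Integrating in $s$ gives $E_k-g(y_k)\le(1+M^2/2)\delta_k^2+G_k\ell_k$. Now use (a) and (b), and enlarge $D$. ∎

A *limit point* of $x$ is the limit of $x(t_j)$ for some sequence $t_j\to+\infty$.

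**Corollary 4.** *Let $\bar x$ be a limit point of $x$. Then $\delta_k\to0$, a subsequence of $(y_k)$ tends to $\bar x$, $\nabla g(\bar x)=0$, and $E_k$ decreases to $g(\bar x)$.*

*Proof.* Since $E$ is nonincreasing and $E\ge g(y)$, we have $E\ge g(\bar x)$. Hence $(E_k)$ converges and $\delta_k\to0$. By Lemma 3(a), $\ell_k\to0$, so a subsequence of $(y_k)$ tends to $\bar x$. Pass to the limit along this subsequence in Lemma 3(b) and (c). ∎

## 4 Convergence under the KL inequality

**Theorem 5.** *Assume (A). Suppose that $x$ has a limit point $\bar x$ at which $g$ has the KL property. Then $\bar x$ is a critical point of $g$, $x(t)\to\bar x$, and*

$$
\|\dot x\|,\ \ \frac\alpha\beta\|\ddot x\|\ \in L^1([t_0,+\infty)).
$$

*Proof.* Subtracting a constant from $g$, assume that $g(\bar x)=0$. By Corollary 4, $\bar x$ is critical and $E_k\downarrow0$. Let $\varphi,\eta,\rho$ be as in Definition A.1, and let $B$ be the open ball with centre $\bar x$ and radius $\rho$. Consider the concave function

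$$
\Phi(r)=2D\,\varphi(r/2)+2\sqrt{2Dr},\qquad\text{with}\qquad \Phi'(r)=D\,\varphi'(r/2)+\sqrt{2D/r}.
$$

We claim that

$$
\delta_k\le\Phi(E_k)-\Phi(E_{k+1})\qquad\text{whenever }y_k\in B\text{ and }E_k<\eta. \tag{3}
$$

If $E_k=0$, both sides vanish. If $E_k>0$, there are two cases.

*Case 1: $g(y_k)\ge E_k/2$.* Then $0<g(y_k)\le E_k<\eta$. Since $\varphi'$ is nonincreasing, the KL inequality and Lemma 3(b) give

$$
1\le\varphi'(g(y_k))\,\|\nabla g(y_k)\|\le D\,\varphi'(E_k/2)\,\delta_k .
$$

*Case 2: $g(y_k)<E_k/2$.* Lemma 3(c) gives $E_k/2\le D\delta_k^2$, that is, $1\le\sqrt{2D/E_k}\;\delta_k$.

In both cases $\Phi'(E_k)\delta_k\ge1$. By concavity, $\Phi(E_k)-\Phi(E_{k+1})\ge\Phi'(E_k)\delta_k^2\ge\delta_k$, which proves (3).

By Corollary 4 we can choose $N$ such that $E_N<\eta$ and $\|y_N-\bar x\|+D\Phi(E_N)<\rho$. If $y_N,\dots,y_k\in B$, then Lemma 3(a) and (3) give

$$
\|y_{k+1}-\bar x\|\le\|y_N-\bar x\|+D\sum_{j=N}^k\delta_j\le\|y_N-\bar x\|+D\Phi(E_N)<\rho .
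$$

By induction, $y_k\in B$ for all $k\ge N$. Summing (3), we get $\sum_{j\ge k}\delta_j\le\Phi(E_k)$ for $k\ge N$.

In particular $\int_{t_0}^\infty\|\dot x\|\,dt=\sum_k\ell_k$ is finite. So $x$ converges, necessarily to $\bar x$, and

$$
\|y(s)-\bar x\|\le\sum_{j\ge k}\ell_j\le D\Phi(E_k)\qquad(s\ge k\ge N). \tag{4}
$$

Finally, (DS) gives $\frac\alpha\beta\|\ddot x\|\le M\|\dot x\|+\alpha\|\nabla g(x)\|$, and by Lemma 3(b),

$$
\int_{t_0}^\infty\alpha\|\nabla g(x)\|\,dt=\int_0^\infty\|\nabla g(y)\|\,ds\le D\sum_k\delta_k<+\infty. \qquad∎
$$

## 5 Convergence rates

**Theorem 6.** *Assume (A). Suppose that $x$ has a limit point $\bar x$ at which $g$ has the Łojasiewicz property with exponent $\theta\in(0,1)$. Then there are $a,c>0$ such that, for all large $t$:*

(i) *if $\theta\le\frac12$, then $\|x(t)-\bar x\|\le ae^{-cS(t)}$;*

(ii) *if $\theta>\frac12$, then $\|x(t)-\bar x\|\le aS(t)^{-\frac{1-\theta}{2\theta-1}}$.*

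*In both cases $|g(x(t))-g(\bar x)|\le\frac{L_g}2\|x(t)-\bar x\|^2$.*

*Proof.* Again let $g(\bar x)=0$. Since $|g|\le1$ near $\bar x$, an exponent below $\frac12$ may be replaced by $\frac12$. So assume that $\theta\ge\frac12$.

Theorem 5 applies with $\varphi(r)=Kr^{1-\theta}/(1-\theta)$, where $K$ is the constant of Definition A.2. For this choice $\Phi(r)=O(r^{1-\theta})$ as $r\to0$. By (4),

$$
\|x(t)-\bar x\|=O\big(E_k^{1-\theta}\big),\qquad k=\lfloor S(t)\rfloor . \tag{5}
$$

If some $E_k$ vanishes, then $x$ is eventually equal to $\bar x$. So assume that all $E_k$ are positive.

For large $k$, the point $y_k$ is close to $\bar x$ and $\delta_k\le1$. Since $1/\theta\le2$, Lemma 3 gives

$$
E_k\le|g(y_k)|+D\delta_k^2\le(KD\delta_k)^{1/\theta}+D\delta_k^2\le\big((KD)^{1/\theta}+D\big)\delta_k^{1/\theta}.
$$

Thus there is $c_0>0$ such that $E_k-E_{k+1}\ge c_0E_k^{2\theta}$ for all large $k$.

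*Case $\theta=\frac12$.* We have $E_{k+1}\le(1-c_0)E_k\le e^{-c_0}E_k$, so $E_k=O(e^{-c_0k})$.

*Case $\theta>\frac12$.* By convexity of $r\mapsto r^{1-2\theta}$,

$$
E_{k+1}^{1-2\theta}-E_k^{1-2\theta}\ge(2\theta-1)E_k^{-2\theta}(E_k-E_{k+1})\ge(2\theta-1)c_0 .
$$

Summing gives $E_k=O(k^{-1/(2\theta-1)})$.

Inserting these bounds in (5) proves (i) and (ii). The last assertion holds because $\nabla g(\bar x)=0$ and $\nabla g$ is $L_g$-Lipschitz. ∎

## 6 On the KL property of $H$ and the strongly convex case

We now recover the formulation of [9]. The rates there involve a function $C(t)$, defined as the maximum of $1/(\beta(t)\gamma(t))$ and a second expression. We only need that $C\ge1/(\beta\gamma)$.

**Theorem 7** (containing [9, Theorems 13 and 16]). *Assume (L4)–(L7), and let the solution $x$ of (DS) be bounded.*

(a) *If $H$ is a KL function, then $\|\dot x\|$ and $\gamma\|\ddot x\|$ belong to $L^1([t_0,+\infty))$, and $x$ converges to a critical point of $g$.*

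(b) *Suppose that $x$ converges to a critical point $\bar x$ and that $H$ has the Łojasiewicz property at $(\bar x,\bar x)$ with exponent $\theta\in(0,1)$. Let $C$ be continuous with $C\ge1/(\beta\gamma)$ for large $t$. Then $\theta\ge\frac12$, and there are $a,R,T>0$ such that, for $t>T$,*

$$
\|x(t)-\bar x\|\le a\,\psi(t),\qquad g(x(t))-g(\bar x)\le\frac{L_ga^2}2\,\psi(t)^2,
$$

*where*

$$
\psi(t)=\exp\Big(-\int_T^t\frac{R}{C(\tau)}\,d\tau\Big)\ \text{ if }\theta=\tfrac12,\qquad
\psi(t)=\Big(\int_T^t\frac{d\tau}{C(\tau)}\Big)^{-\frac{1-\theta}{2\theta-1}}\ \text{ if }\theta>\tfrac12 .
$$

Theorem 16 of [9] also asserts convergence in finite time when $\theta<\frac12$. That assertion holds vacuously, because $H$ never has such an exponent. This fact appears in [9, Proposition 20], and we include its short proof.

*Proof.* Lemma 2 gives (A), and the bounded trajectory $x$ has a limit point. Moreover,

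$$
H(z,z)=g(z),\qquad \nabla H(z,z)=(\nabla g(z),0).
$$

Restricting a KL or Łojasiewicz inequality for $H$ to the diagonal therefore gives the same inequality for $g$.

(a) Apply Theorem 5, noting that $\gamma\le\alpha/(C_5\beta)$ for large $t$ by (L7).

(b) At the point $(\bar x,\bar x+h)$, the Łojasiewicz inequality for $H$ reads $(\frac12\|h\|^2)^\theta\le K\sqrt2\,\|h\|$. Letting $h\to0$ forces $\theta\ge\frac12$. By (L7), $\alpha\ge C_5\beta\gamma\ge C_5/C$ for large $t$. Hence $S(t)\ge C_5\int_T^t d\tau/C(\tau)$ once $T$ is large, and Theorem 6 gives the stated bounds. ∎

**Corollary 8.** *Let $\beta=\kappa\alpha^2$ with $\kappa>0$, let $\dot\alpha/\alpha^2$ be bounded, and let $g$ be coercive. Then (A) holds and $x$ is bounded. In particular, the conclusions of Theorem 5 hold if $g$ or $H$ is a KL function, and the rates of Theorem 6 hold if either has a Łojasiewicz exponent at the limit.*

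*Proof.* Here $m=1/\kappa$ and $u=2w=2\dot\alpha/(\kappa\alpha^2)$, which gives (A). By (2), $g(x(t))\le E_0$, so $x$ is bounded. Inequalities for $H$ pass to $g$ as in the preceding proof. ∎

This contains [9, Corollary 18], without the upper bound on $\kappa$ and without the condition involving $\ddot\alpha$.

*Proof of Theorem 1.* A strongly convex function is coercive, so Corollary 8 shows that (A) holds and that $x$ has a limit point. By Corollary 4 this point is critical, hence equal to $x^*$. For every $z$, strong convexity gives

$$
g(z)-g(x^*)\le\langle\nabla g(z),z-x^*\rangle-\frac\mu2\|z-x^*\|^2\le\frac1{2\mu}\|\nabla g(z)\|^2 .
$$

So $g$ has exponent $\frac12$ at $x^*$, and Theorem 6(i) gives both estimates.

For each damping in the table, $\dot\alpha/\alpha$ is bounded and $\alpha\ge\alpha(t_0)>0$. Hence $\dot\alpha/\alpha^2$ is bounded. For large $t$, monotonicity gives $S(t)\ge\frac t2\alpha(t/2)$ and $S(t)\ge\alpha(t-1)$. The first bound yields the last column in the three rows without an exponential factor, and the second yields it in the other two. ∎

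## Appendix A. On the KL property

Let $f$ be a differentiable real function on a Euclidean space, and let $\bar z$ be a point of that space. The following definitions agree with those used in [9].

**Definition A.1.** The function $f$ has the *KL property* at $\bar z$ if there are $\rho,\eta>0$ and a continuous concave function $\varphi:[0,\eta)\to[0,+\infty)$ such that:

- $\varphi(0)=0$, and $\varphi$ is $C^1$ with $\varphi'>0$ on $(0,\eta)$;
- $\varphi'(f(z)-f(\bar z))\,\|\nabla f(z)\|\ge1$ whenever $\|z-\bar z\|<\rho$ and $0<f(z)-f(\bar z)<\eta$.

A *KL function* is one with this property at every point.

**Definition A.2.** The function $f$ has the *Łojasiewicz property* at $\bar z$ with exponent $\theta\in(0,1)$ if, for some $K>0$, the inequality $|f(z)-f(\bar z)|^\theta\le K\|\nabla f(z)\|$ holds near $\bar z$. This implies the KL property at $\bar z$ with $\varphi(r)=Kr^{1-\theta}/(1-\theta)$.
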